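\documentclass[a4paper,journal]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{\indent Theorem}[section]
\newtheorem{lemma}{\indent Lemma}[section]
\newtheorem{definition}{\indent Definition}[section]
\newtheorem{remark}{\indent Remark}[section]
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}
\title{Sharp time headway limits for CACC and CACC+ platoons with static gains under uncertain actuation lag and communication delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine the smallest time headway at which a homogeneous platoon can be string stable, in the sense that the energy of the spacing errors is bounded uniformly along the string. The control laws have static gains and do not feed back the vehicle's own acceleration. The actuation lag and the communication delay are unknown constants in $(0,\tau_0]$ and $[0,\ell_0]$. For cooperative adaptive cruise control (CACC) with acceleration gain $k_a\in(0,1)$ and $\ell_0>0$, suitable positive feedback gains exist if and only if the headway exceeds $\min\{2(\tau_0+k_a\ell_0)/(1+k_a),\,2\tau_0/(1-k_a)\}$. For $r\ge2$ predecessors (CACC+), we optimize over all real gains. The infimum of the commanded headway is $\tau_0/r$ for every $\ell_0>0$, and it is $\tau_0(1-\cos\frac{\pi}{r+1})$ for $\ell_0=0$. The latter decays as $1/r^2$, whereas the earlier bounds for this control law decay as $1/r$. When the lag also has a positive lower bound, we determine the transition between these two rates up to absolute constants.
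\end{abstract}

\section{Introduction}
\IEEEPARstart{V}{ehicle}-to-vehicle (V2V) communication allows automated vehicles to travel closer together than onboard sensing alone permits. Under a constant time headway policy (CTHP), the desired gap grows with speed at a rate $h_w$, and the throughput of a lane depends on how small $h_w$ can be made without losing string stability. With a parasitic actuation lag of at most $\tau_0$, adaptive cruise control (ACC) needs $h_w\ge2\tau_0$~\cite{SR}. Cooperative adaptive cruise control (CACC) lowers this limit by using the predecessor's acceleration, and CACC+ lowers it further by using the motion of $r$ predecessors.

For ideal communication, Darbha, Konduri and Pagilla~\cite{DKP} showed that the CACC limit is $2\tau_0/(1+k_a)$, where $k_a\in(0,1)$ is the acceleration gain. They formulated CACC+ with separate gains for each predecessor. Taking these gains equal, they reached every headway above $2\tau_0/(r+1)$, and they left the search for a tight bound open. Ma, Pagilla and Darbha~\cite{MPD} included a communication delay $\ell$. They showed that CACC requires $k_a<1$, and gave the sufficient conditions
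\begin{align}
h_w&>\max\Big\{\frac{2(\tau_0+k_a\ell)}{1+k_a},\frac{\ell}{2}\Big\}&&\text{(CACC)},\label{eq:old1}\\
h_w&>\frac{4(\tau_0+rk_a\ell)}{(r+1)(1+rk_a)},\quad rk_a<1&&\text{(CACC+)}.\label{eq:old2}
\end{align}
Their later paper~\cite{MPD25} carries the bounds for $\ell=0$ over to actuators with a pure delay.

Communication delay has also been studied through stability charts~\cite{GO} and Pad\'e approximation~\cite{Qiu}, and the stabilizing effect of looking several vehicles ahead is well known in traffic theory~\cite{Lenz}. The headway bounds in~\cite{RZ,Bian,ABC22,ABC23} concern a different class of laws, which feed back the acceleration of the ego vehicle.

Conditions~\eqref{eq:old1} and~\eqref{eq:old2} describe what particular designs achieve. The question addressed here is: what is the smallest headway that \emph{any} choice of the gains achieves, when the lag and the delay are known only through bounds? We use the $L_2$ notion of string stability in Definition~\ref{def:ss}, with the delay in $[0,\ell_0]$ and, unless stated otherwise, the lag in $(0,\tau_0]$. Our contributions are these:
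\begin{itemize}
\item For CACC with $k_a\in(0,1)$ and $\ell_0>0$, we replace~\eqref{eq:old1} by a necessary and sufficient condition. The term $\ell/2$ disappears, and the required headway stays bounded as the delay grows (Theorem~\ref{th:cacc}).
\item For CACC+ with $r\ge2$ and $\ell_0>0$, the infimum of $h_w$ over all real gains is $\tau_0/r$. Delay makes the steady-state gap differ from the commanded one. Under the norm criterion used in~\cite{DKP,MPD}, the infimum of the steady-state headway is $\min\{2\tau_0,(\tau_0+\ell_0)/r\}$ (Theorem~\ref{th:plus}).
\item For $\ell_0=0$, the infimum of $h_w$ is $\tau_0(1-\cos\frac{\pi}{r+1})\sim\pi^2\tau_0/(2r^2)$ (Theorem~\ref{th:ideal}). This gives the tight bound sought in~\cite{DKP}. For $r\ge3$ it requires some negative gains, and errors may grow by a bounded factor that depends on $r$.
\item For $r\ge2$ and a lag in $[\tau_1,\tau_0]$ with $\tau_1>0$, the infimum of $h_w$ is $\frac{\tau_0}{r}\big(\frac1r+\frac{\ell_0}{\ell_0+\tau_1}\big)$ up to absolute constants (Theorem~\ref{th:mixed}). Thus the rate $1/r^2$ survives delays of order $\tau_1/r$.
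\end{itemize}

Section~\ref{sec:pre} sets up the model and the stability notion. Section~\ref{sec:main} states and proves the results, Section~\ref{sec:num} evaluates them on examples, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
The vehicles are numbered from the leader, which has index $0$. As in~\cite{MPD}, follower $i$ obeys
\begin{align}
\ddot x_i(t)=a_i(t),\qquad \tau\dot a_i(t)+a_i(t)=u_i(t),
\end{align}
where $x_i$, $v_i=\dot x_i$, $a_i$ and $u_i$ are its position, velocity, acceleration and input. The lag $\tau>0$ is common to all vehicles.

\begin{definition}[spacing error]
For a standstill distance $d$ and a commanded time headway $h_w>0$, the spacing error of vehicle $i$ is $\delta_i=x_i-x_{i-1}+d+h_wv_i$.
\end{definition}

We use the control law of~\cite{MPD}, with separate real gains for each predecessor as in~\cite{DKP}:
\begin{align}\label{eq:law}
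u_i(t)=\sum_{q=1}^r\big[&k_{aq}a_{i-q}(t-\ell)-k_{vq}\big(v_i(t)-v_{i-q}(t-\ell_q)\big)\nonumber\\
&-k_{pq}\big(x_i(t)-x_{i-q}(t-\ell_q)\nonumber\\
&\qquad\quad+qd+qh_wv_i(t)\big)\big].
\end{align}
Here $\ell\ge0$ is a constant delay, $\ell_1=0$ because of onboard sensing, and $\ell_q=\ell$ for $q\ge2$. Deviations from steady motion, with zero initial conditions, propagate according to
\begin{align}\label{eq:rec}
\delta_i(s)=\sum_{q=1}^rH_q(s)\delta_{i-q}(s),\qquad i>r,
\end{align}
where $H_q=\cN_q/\cD$ and
\begin{align*}
\cN_q(s)&=k_{aq}s^2e^{-\ell s}+(k_{vq}s+k_{pq})e^{-\ell_qs},\\
\cD(s)&=\tau s^3+s^2+\gamma s+\textstyle\sum_qk_{pq},\\
\gamma&=\textstyle\sum_qk_{vq}+h_w\Lambda,\qquad \Lambda=\sum_q qk_{pq}.
\end{align*}
The polynomial $\cD$ is Hurwitz if and only if $\gamma>\tau\sum_qk_{pq}>0$.

\begin{definition}[robust string stability]\label{def:ss}
The platoon is string stable at $(\tau,\ell)$ if $\cD$ is Hurwitz and there is an $M<\infty$ such that, for all $\delta_1,\dots,\delta_r\in L_2[0,\infty)$, the errors given by~\eqref{eq:rec} satisfy
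\begin{align}\label{eq:M}
\|\delta_i\|_2\le M\max_{1\le q\le r}\|\delta_q\|_2\quad\text{for all }i>r.
\end{align}
It is robustly string stable on a set $\cU$ if, with one choice of gains, it is string stable at every $(\tau,\ell)\in\cU$. We denote by $h_{\min}(\cU)$ the infimum of the $h_w$ for which such gains exist.
\end{definition}

For $r=1$, \eqref{eq:M} is equivalent to the condition $\|H_1\|_\infty\le1$ of~\cite{MPD}. For any $r$, the norm criterion
\begin{align}\label{eq:sum}
\cD\text{ is Hurwitz and }\textstyle\sum_{q=1}^r\|H_q\|_\infty\le1
\end{align}
of~\cite{DKP,MPD} implies~\eqref{eq:M} with $M=1$, by induction. If the derivatives $\dot\delta_1,\dots,\dot\delta_r$ are also in $L_2$, then~\eqref{eq:M} and $\|\delta_i\|_\infty^2\le2\|\delta_i\|_2\|\dot\delta_i\|_2$ bound the peak errors uniformly in $i$.

Delayed positions shift the equilibrium. Suppose that $\ell=\ell_0$, all vehicles have the same constant speed $\bar v>0$, and all gaps equal $d+h_{ss}\bar v$. Then~\eqref{eq:law} vanishes when
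\begin{align}\label{eq:hss}
h_{ss}=h_w+\frac{\ell_0}{\Lambda}\sum_{q\ge2}k_{pq}.
\end{align}
We call $h_{ss}$ the steady-state headway. It equals $h_w$ if $r=1$ or $\ell_0=0$.

We write $\cU(\ell_0)=(0,\tau_0]\times[0,\ell_0]$ and
\begin{gather*}
\chi(s,z)=\cD(s)-\sum_{q=1}^r\cN_q(s)z^q,\\
K(z)=\sum_{q=1}^rk_{aq}z^q,\qquad \kappa=\max_{|z|=1}|K(z)|.
\end{gather*}
For nonnegative gains $\kappa=\sum_qk_{aq}$, which is $rk_a$ in~\eqref{eq:old2}.

\begin{lemma}\label{lem:zero}
If the platoon is string stable at $(\tau,\ell)$, then $\chi(s,z)\ne0$ for $\re s\ge0$ and $|z|<1$, and $\Lambda>0$.
\end{lemma}
\begin{IEEEproof}
The transfer function from $\delta_q$, $q\le r$, to $\delta_i$ is a polynomial in $H_1,\dots,H_r$, so it is analytic and bounded in $\re s\ge0$. By~\eqref{eq:M}, its modulus there is at most $M$. Hence, for each such $s$, every complex sequence that satisfies~\eqref{eq:rec} is bounded. A zero of $\chi$ with $0<|z|<1$ would give the unbounded solution $z^{-i}$, and $\chi(s,0)=\cD(s)\ne0$.

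The function $\chi(0,z)=\sum_qk_{pq}(1-z^q)$ is therefore positive on $[0,1)$, and differentiating at $z=1$ gives $\Lambda\ge0$. If $\Lambda=0$, the unbounded sequence $\delta_i=i$ solves~\eqref{eq:rec} at $s=0$.
\end{IEEEproof}

We also need two classical facts~\cite{RS}. \emph{Bernstein's inequality} states that a complex trigonometric polynomial $T$ of degree at most $r$ satisfies $\max|T'|\le r\max|T|$. The \emph{Fej\'er--Riesz theorem} states that if such a $T$ is nonnegative, then $T(\phi)=|c(e^{j\phi})|^2$ for a polynomial $c$ of degree at most $r$, whose coefficients can be taken real if $T$ is even.

\section{Main Results}\label{sec:main}
We begin with one predecessor. We then treat CACC+ with delay, without delay, and with a lag bounded away from zero.

\subsection{CACC with Communication Delay}
Let $r=1$, and drop the index $q$ from the gains.

\begin{theorem}\label{th:cacc}
Let $k_a\in(0,1)$, $\ell_0>0$, and
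\begin{align}\label{eq:hstar}
h^*=\min\Big\{\frac{2(\tau_0+k_a\ell_0)}{1+k_a},\ \frac{2\tau_0}{1-k_a}\Big\}.
\end{align}
\begin{enumerate}[(a)]
\item If some $k_v,k_p>0$ make the platoon robustly string stable on $\cU(\ell_0)$, then $h_w>h^*$.
\item If $h_w>h^*$, such gains exist. If $h_w>2\tau_0/(1-k_a)$, one pair of gains serves for all $\tau\in(0,\tau_0]$ and all $\ell\ge0$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
For $\omega>0$, put
\[
\theta=\omega\ell,\qquad x=h_wk_p-\tau\omega^2,\qquad y=x-k_a\omega\sin\theta.
\]
Then
\begin{align*}
\cN_1(j\omega)&=k_p-k_a\omega^2\cos\theta+j\omega(k_v+k_a\omega\sin\theta),\\
\cD(j\omega)&=k_p-\omega^2+j\omega(k_v+x).
\end{align*}
The condition $\|H_1\|_\infty\le1$ says that $F=(|\cD|^2-|\cN_1|^2)/\omega^2$ is nonnegative. We use two forms of $F$:
\begin{align}
F&=y^2+2y(k_v+k_a\omega\sin\theta)\nonumber\\
&\quad+(1-k_a\cos\theta)\big[\omega^2(1+k_a\cos\theta)-2k_p\big]\label{eq:F1}\\
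&=x^2+2k_vx+(1-k_a^2)\omega^2\nonumber\\
&\quad-2k_p(1-k_a\cos\theta)-2k_ak_v\omega\sin\theta.\label{eq:F2}
\end{align}

\noindent(a) Take $\tau=\tau_0$. We test $F$ where $y=0$, because $k_v$ then drops out of~\eqref{eq:F1}. If $y=0$ and $\theta\in(0,\pi]$, then $F\ge0$ gives $\omega^2(1+k_a\cos\theta)\ge2k_p$. Multiplying by $h_w/\omega^2$ and using $y=0$ again,
\begin{align}\label{eq:test}
h_w(1+k_a\cos\theta)\ge2\tau_0+2k_a\ell\,\frac{\sin\theta}{\theta}.
\end{align}

Case (1): $h_wk_p<\tau_0\pi^2/\ell_0^2$. Take $\ell=\ell_0$. Since $y>0$ at $\omega=0$ and $y<0$ at $\omega=\pi/\ell_0$, $y$ vanishes at some $\theta\in(0,\pi)$. Let $t=\cos^2(\theta/2)\in(0,1)$. Then $\sin\theta=2t\tan(\theta/2)>t\theta$, and~\eqref{eq:test} gives
\begin{multline*}
t\big[h_w(1+k_a)-2(\tau_0+k_a\ell_0)\big]\\
+(1-t)\big[h_w(1-k_a)-2\tau_0\big]>0.
\end{multline*}
One of the two brackets is positive, so $h_w>h^*$.

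Case (2): $h_wk_p\ge\tau_0\pi^2/\ell_0^2$. Take $\omega^2=h_wk_p/\tau_0$ and $\ell=\pi/\omega\le\ell_0$. Then $y=0$, and~\eqref{eq:test} gives $h_w(1-k_a)\ge2\tau_0$. Suppose that equality holds, so that $2k_p=(1-k_a)\omega^2$. Keep $\omega$ fixed and decrease $\ell$ slightly. By~\eqref{eq:F1},
\[
F=-2k_ak_v\omega\sin\theta+O\big((\pi-\theta)^2\big)<0,
\]
a contradiction. Hence $h_w>h^*$.

\noindent(b) Since $h_w>h^*>\tau_0$, the polynomial $\cD$ is Hurwitz for all positive gains and all $\tau\in(0,\tau_0]$.

Suppose first that $h_w>2(\tau_0+k_a\ell_0)/(1+k_a)$, and choose $k_v=(1-k_a)/h_w$. As in~\cite{MPD}, we use $\sin\theta\le\theta$ and $\cos\theta\ge1-\theta^2/2$. Together with $x^2\ge-2h_wk_p\tau\omega^2$, they turn~\eqref{eq:F2} into
\[
\frac{F}{\omega^2}\ge1-k_a^2-2k_v(\tau_0+k_a\ell_0)-k_p(2h_w\tau_0+k_a\ell_0^2).
\]
The right side is positive at $k_p=0$, and hence for small $k_p>0$.

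Suppose next that $h_w>2\tau_0/(1-k_a)$. Put $b=2\tau_0(1+k_a)/h_w$ and $\eta=(1-k_a^2-b)/2>0$, and choose
\begin{align}\label{eq:high}
k_v=\frac{b+\eta}{2\tau_0},\qquad k_p\ge\frac{\tau_0k_a^2k_v^2}{\eta^2h_w}.
\end{align}
Since $x\ge h_wk_p-\tau_0\omega^2$,
\[
2k_vx\ge2k_p(1+k_a)+\frac{\eta h_wk_p}{\tau_0}-(b+\eta)\omega^2.
\]
Substituting in~\eqref{eq:F2}, for every $\theta$ we obtain
\[
F\ge\eta\omega^2-2k_ak_v\omega+\frac{\eta h_wk_p}{\tau_0}
\ge\frac{\eta h_wk_p}{\tau_0}-\frac{k_a^2k_v^2}{\eta}\ge0.
\]
This proves (b).
\end{IEEEproof}

\begin{remark}
\emph{Comparison with ACC and with~\cite{MPD}.} The second term in~\eqref{eq:hstar} is the smaller one exactly when $\ell_0>2\tau_0/(1-k_a)$. For smaller $\ell_0$, part (a) proves that~\eqref{eq:old1} with $\ell=\ell_0$ is sharp on $\cU(\ell_0)$. For larger $\ell_0$, it is conservative by a factor that grows without bound. The infimum of $h^*$ over $k_a$ is $\min\{2\tau_0,\tau_0+\ell_0\}$, so CACC improves on ACC if and only if $\ell_0<\tau_0$.
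\end{remark}

\begin{remark}\label{rem:known}
Part (b) applies in particular to a single known delay, but part (a) needs the interval of delays. To see this, fix $\ell>0$ and let $k_a=1/5$, $\omega_0=2\pi/\ell$, $2k_p=(1+k_a)\omega_0^2$ and $h_w>5\tau_0/3+\ell/\pi$. At $k_v=0$,
\[
F=x^2+(1+k_a)\big[(1-k_a)\omega^2-\omega_0^2(1-k_a\cos\theta)\big].
\]
For $\omega>\omega_0$ the bracket is positive, because $1-\cos\theta\le\theta-2\pi$ and $(1-k_a)/\pi>k_a$. For $\omega\le\omega_0$ we have $x>(1+k_a)\omega_0$, so again $F>0$. Thus $F/(1+\omega^2)$ has a positive lower bound for $\omega\ge0$ and $\tau\in[0,\tau_0]$, and this persists for small $k_v>0$. The first term of~\eqref{eq:hstar} at $\ell_0=\ell$ is the larger number $5\tau_0/3+\ell/3$.
\end{remark}

\subsection{CACC+ with Communication Delay}
All our lower bounds for CACC+ rest on the next inequality, which involves none of the velocity and position gains. Its proof uses the observation behind Laguerre's theorem on polar derivatives~\cite{RS}, applied to the variable $z$.

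\begin{lemma}\label{lem:key}
Let $r\ge1$, let the platoon be string stable at $(\tau_0,0)$, and put $A=1-K$. Then $\re A(z)\ge0$ for $|z|\le1$, and
\begin{align}\label{eq:key}
\alpha h_w\ge2\tau_0,\quad\text{where }\alpha=rA(1)-2A'(1).
\end{align}
In particular,
\begin{align}\label{eq:bern}
h_w\ge\frac{2\tau_0}{r(1+\kappa)}.
\end{align}
\end{lemma}
\begin{IEEEproof}
For $|z|<1$, the zeros of the cubic $\chi(\cdot,z)$ lie in $\re s<0$ by Lemma~\ref{lem:zero}. Their sum is $-A(z)/\tau_0$, which gives the first claim. Define the real polynomials
\begin{align*}
G(s)&=\chi(s,1)=\tau_0s^3+A(1)s^2+h_w\Lambda s,\\
E(s)&=r\chi(s,1)-2\,\partial_z\chi(s,1).
\end{align*}
The even part of $E$ is $\alpha s^2+2\Lambda$.

Fix $s$ with $\re s\ge0$ and $G(s)\ne0$. The polynomial $\chi(s,\cdot)$ has at most $r$ zeros $z_m$. Each has $|z_m|\ge1$ and $z_m\ne1$, so $\re\frac1{1-z_m}\le\frac12$. Therefore
\begin{align}\label{eq:pr}
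\re\frac{E(s)}{G(s)}=r-2\sum_m\re\frac1{1-z_m}\ge0.
\end{align}

Let $\omega_0=(h_w\Lambda/\tau_0)^{1/2}>0$. If $A(1)>0$, then $G(j\omega_0)=-A(1)\omega_0^2<0$, and~\eqref{eq:pr} gives $\re E(j\omega_0)\le0$. If $A(1)=0$, then $G(j\omega_0+\sigma)=-2h_w\Lambda\sigma+O(\sigma^2)$. Multiplying~\eqref{eq:pr} by $\sigma$ and letting $\sigma\downarrow0$ gives the same conclusion. Thus $2\Lambda\le\alpha\omega_0^2$, which is~\eqref{eq:key}.

Finally, $\alpha=r+\sum_q(2q-r)k_{aq}$. The trigonometric polynomial $T(\phi)=e^{-jr\phi}K(e^{2j\phi})$ has degree at most $r$ and maximum modulus $\kappa$. Bernstein's inequality gives $|\alpha-r|=|T'(0)|\le r\kappa$, and~\eqref{eq:bern} follows.
\end{IEEEproof}

\begin{theorem}\label{th:plus}
Let $r\ge2$ and $\ell_0>0$.
\begin{enumerate}[(a)]
\item For any real gains, robust string stability on $\cU(\ell_0)$ implies $\kappa\le1$ and~\eqref{eq:bern}.
\item Given $\kappa\in(0,1)$ and $h_w>2\tau_0/(r(1+\kappa))$, there are positive gains with $\sum_qk_{aq}=\kappa$ for which~\eqref{eq:sum} holds for all $\tau\in(0,\tau_0]$ and $\ell\ge0$. Together with (a), this gives
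\[
h_{\min}(\cU(\ell_0))=\tau_0/r.
\]
\item Over all $h_w>0$ and real gains for which~\eqref{eq:sum} holds on $\cU(\ell_0)$,
\[
\inf h_{ss}=\min\Big\{2\tau_0,\ \frac{\tau_0+\ell_0}{r}\Big\}.
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(a) By Lemma~\ref{lem:key}, only $\kappa\le1$ needs proof. The argument is the usual one for neutral delay equations~\cite{HV}. Suppose that $|K(z)|>1$ for some $|z|<1$, and take $\ell=\ell_0$. Then $\chi(s,z)=\tau s^3+f(s)$, where $f$ does not depend on $\tau$ and
\[
f(s)=s^2\big(1-K(z)e^{-\ell_0s}\big)+O(1+|s|),\qquad \re s\ge0.
\]
The function $1-K(z)e^{-\ell_0s}$ has a zero $s_0$ with $\re s_0>0$. Near $s_0$ it is the uniform limit of $f(s+j\omega_n)/(s+j\omega_n)^2$, where $\omega_n=2\pi n/\ell_0$. By Rouch\'e's theorem, $f$ has a zero in $\re s>0$. By the same theorem, so does $\tau s^3+f(s)$ for small $\tau>0$. This contradicts Lemma~\ref{lem:zero}.

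\noindent(b) We place most of the weight on the farthest predecessor. By hypothesis, we can choose $k_v$ with
\[
\frac{1-\kappa}{rh_w}<k_v<\frac{1-\kappa^2}{2\tau_0}.
\]
Fix $k_p>0$ so small that the values $k_a=\kappa$ and $\gamma=k_v+rh_wk_p$ satisfy
\begin{align}\label{eq:four}
\begin{aligned}
1-k_a^2&>2\tau_0\gamma,&\gamma^2&>k_v^2+2k_p(1-k_a),\\
k_v^2&>6k_ak_p,&\gamma&>\tau_0k_p.
\end{aligned}
\end{align}
For small $\varepsilon>0$, let $w_q=\varepsilon$ for $q<r$ and $w_r=1-(r-1)\varepsilon$. Now set $k_a=\kappa/(1-\varepsilon/2)$ and
\begin{align}\label{eq:far}
\begin{aligned}
(k_{a1},k_{v1},k_{p1})&=w_1(k_a/2,\,k_v/2,\,k_p),\\
(k_{aq},k_{vq},k_{pq})&=w_q(k_a,k_v,k_p),\qquad q\ge2.
\end{aligned}
\end{align}
Then $\sum_qk_{aq}=\kappa$, $\sum_qk_{pq}=k_p$ and $\gamma=(1-\varepsilon/2)k_v+h_wk_p\sum_qqw_q$. By continuity, \eqref{eq:four} still holds for small $\varepsilon$. In particular, $\cD$ is Hurwitz.

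Let $\cN=k_as^2+k_vs+k_p$. At $s=j\omega$,
\begin{multline*}
|\cD|^2-|\cN|^2=\tau^2\omega^6+(1-k_a^2-2\tau\gamma)\omega^4\\
+\big(\gamma^2-k_v^2-2k_p(1-k_a)\big)\omega^2\ge0.
\end{multline*}
Hence $|H_q|\le w_q$ for $q\ge2$. For $q=1$ and any delay,
\begin{align*}
|\cN_1/w_1|^2&\le\big(k_a\omega^2/2+|k_p+jk_v\omega/2|\big)^2\\
&\le k_a^2\omega^4/2+(k_ak_p+k_v^2/2)\omega^2+k_p^2\le|\cN|^2.
\end{align*}
The second step uses $2k_ak_v|\omega|^3\le k_a^2\omega^4+k_v^2\omega^2$, and the third uses $k_v^2>6k_ak_p$. So $|H_1|\le w_1$, and~\eqref{eq:sum} holds.

\noindent(c) Letting $\kappa\to1$ and $\varepsilon\to0$ in (b) makes $h_{ss}$ approach $(\tau_0+\ell_0)/r$. ACC approaches $2\tau_0$; its gains are those of the first construction in Theorem~\ref{th:cacc}(b), which is valid for $k_a=0$.

For the converse, put $k_p=\sum_qk_{pq}$ and $w_q=H_q(0)=k_{pq}/k_p$. Since $\sum_qw_q=1$, \eqref{eq:sum} forces $\|H_q\|_\infty=w_q\ge0$. If $w_q=0$, all three gains with index $q$ vanish, and we omit that index. Otherwise $H_q/w_q$ has norm $1$. It is the CACC transfer function with gains $\hat k_q=k_{aq}/w_q$, $k_{vq}/w_q$, $k_p$ and headway
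\[
h_q=(\gamma-k_{vq}/w_q)/k_p.
\]
This identification holds at $\ell=0$ for every $q$, and at every $\ell$ for $q=1$.

At $\ell=0$, the nonconstant function $1-H_q/w_q=h_qs+O(s^2)$ has nonnegative real part in $\re s>0$. Its zero at the origin must therefore be simple, with $h_q>0$. Letting $\tau\to0$ and then $\omega\to\infty$ in $|H_q(j\omega)|\le w_q$ gives $|\hat k_q|\le1$. Lemma~\ref{lem:key} with $r=1$ gives $(1+\hat k_q)h_q\ge2\tau_0$. Hence $h_q\ge\tau_0$, and $h_1\ge2\tau_0$ if $\hat k_1\le0$.

If $0<\hat k_1\le1$, we use the proof of Theorem~\ref{th:cacc}(a). Apart from the exclusion of equality in Case (2), that proof holds for $0<k_a\le1$ and any real $k_v$. It gives $(1+\hat k_1)h_1\ge2(\tau_0+\hat k_1\ell_0)$ or $(1-\hat k_1)h_1\ge2\tau_0$. In all cases, $h_1\ge\min\{2\tau_0,\tau_0+\ell_0\}$.

Finally, $\sum_qw_qh_q=h_w\sum_qqw_q$, so~\eqref{eq:hss} becomes
\[
h_{ss}=\frac{w_1h_1+\sum_{q\ge2}w_q(h_q+\ell_0)}{\sum_qqw_q}.
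\]
This is a convex combination of $h_1$ and the numbers $(h_q+\ell_0)/q\ge(\tau_0+\ell_0)/r$, which proves (c).
\end{IEEEproof}

\begin{remark}
At the same total acceleration gain $\kappa=rk_a$, and under the same criterion~\eqref{eq:sum}, part (b) divides the bound~\eqref{eq:old2} by $\frac{2r}{r+1}(1+\kappa\ell/\tau_0)$. Part (a) shows that no other gains do better on $\cU(\ell_0)$, even under the weaker requirement~\eqref{eq:M}. The bound on $h_w$ does not involve the delay, but the delay still lengthens the actual gap, as part (c) shows.
\end{remark}

\subsection{CACC+ with Ideal Communication}
Without delay, the restriction $\kappa\le1$ is replaced by the weaker condition $\re K\le1$ on the unit disk. To exploit this, we let each vehicle follow a signed average of its predecessors. The center $\mu=\sum_qqw_q$ of such an average can lie far beyond the $r$-th predecessor. The next lemma, a passivity argument in the vehicle index, says when this is string stable. It allows a small delay for later use.

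\begin{lemma}\label{lem:design}
Let $P(z)=1-\sum_{q=1}^rw_qz^q$ be a real polynomial with $P(1)=0$ and $\mu=-P'(1)>0$. Let $\epsilon\in[0,\frac12]$, and suppose that
\begin{align}\label{eq:pass}
\re P-\epsilon|P|^2=|c|^2\quad\text{on }|z|=1
\end{align}
for a polynomial $c$ with leading coefficient $c_*\ne0$. Given $h_w>\tau_0/\mu$, put $\bar h=\mu h_w$ and $(k_{aq},k_{vq},k_{pq})=w_q(k_a,k_v,k_p)$, where
\begin{align}\label{eq:gains}
k_a=\frac{\tau_0}{\bar h},\qquad k_v=\frac{1-k_a}{\bar h},\qquad k_p=\frac{(1-k_a)^2}{\tau_0\bar h}.
\end{align}
Then the platoon is string stable at every $(\tau,\ell)$ such that $\tau\in(0,\tau_0]$, $\ell w_1=0$, and $\beta=\ell/\tau$ satisfies $\beta+\beta^2/2\le\epsilon$. One can take $M^2=r\max_{|z|=1}|P|/|c_*|^2$.
\end{lemma}
\begin{IEEEproof}
Here $\cD=\tau s^3+s^2+(k_v+\bar hk_p)s+k_p$, which is Hurwitz. Let $\cN=k_as^2+k_vs+k_p$. Since $\ell w_1=0$, we have $H_q=w_qe^{-\ell s}\cN/\cD$ for every $q$. Fix $s=j\omega$, and put $Y_0=\cD/\cN-1$ and $Y=e^{\ell s}\cD/\cN-1$.

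We first show that
\begin{align}\label{eq:Y}
\re Y+\epsilon|Y|^2\ge0.
\end{align}
With $Q_\tau=\tau s^2+(1-k_a)s+\bar hk_p$, we have $Y_0=\bar hsQ_\tau/Q_{\tau_0}$, so
\[
\re Y_0=\frac{\bar h(\tau_0-\tau)(1-k_a)\omega^4}{|Q_{\tau_0}|^2}\ge0.
\]
Moreover,
\[
\frac{|Q_\tau|^2}{\tau^2}=\omega^4+(1-k_a)^2\Big(\frac1{\tau^2}-\frac2{\tau\tau_0}\Big)\omega^2+\frac{\bar h^2k_p^2}{\tau^2}
\]
decreases in $\tau$ on $(0,\tau_0]$. Hence $|Y_0|\ge\bar h|\omega|\tau/\tau_0\ge\tau|\omega|$, and $\theta=\omega\ell$ satisfies $|\theta|\le\beta|Y_0|$. From $Y=Y_0+(e^{j\theta}-1)(1+Y_0)$ we get
\[
\re Y\ge-\theta^2/2-|\theta||Y_0|\ge-\epsilon|Y_0|^2.
\]
Since $|1+Y|=|1+Y_0|$, the left side of~\eqref{eq:Y} equals
\[
(1-2\epsilon)\re Y+\epsilon\big(|Y_0|^2+2\re Y_0\big),
\]
which is nonnegative.

Now write $\delta_m$ for $\delta_m(j\omega)$, and fix $i>r$. Let $X(z)=\sum_{m=1}^i\delta_mz^m$ and $PX=\sum_mg_mz^m$. Equation~\eqref{eq:rec} says that $g_m=-Y\delta_m$ for $r<m\le i$. One coefficient of $cX$ is $c_*\delta_i$. Parseval's identity and~\eqref{eq:pass} therefore give
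\[
|c_*\delta_i|^2\le\sum_{m\le i}\re(\bar\delta_mg_m)-\epsilon\sum_m|g_m|^2.
\]
By~\eqref{eq:Y}, each index $m$ with $r<m\le i$ contributes at most $0$ to the right side, and so does each $m>i$. The numbers $g_1,\dots,g_r$ are also coefficients of $P(z)\sum_{m\le r}\delta_mz^m$. By the Cauchy--Schwarz inequality,
\[
|c_*\delta_i|^2\le\max_{|z|=1}|P|\sum_{m\le r}|\delta_m|^2.
\]
Integration over $\omega$ gives~\eqref{eq:M}.
\end{IEEEproof}

\begin{theorem}\label{th:ideal}
Let $r\ge1$ and $\mu_r=\big(1-\cos\frac{\pi}{r+1}\big)^{-1}$.
\begin{enumerate}[(a)]
\item For any real gains, string stability at $(\tau_0,0)$ implies $h_w\ge\tau_0/\mu_r$.
\item Given $h_w>\tau_0/\mu_r$, there are real gains that make the platoon robustly string stable on $\cU(0)$, with $M=(r+1)\sqrt r$.
\end{enumerate}
Thus $h_{\min}(\cU(0))=\tau_0\big(1-\cos\frac{\pi}{r+1}\big)$.
\end{theorem}
\begin{IEEEproof}
Put $\vartheta=\pi/(r+1)$.

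\noindent(a) By Lemma~\ref{lem:key} and the Fej\'er--Riesz theorem, $\re A=|\sum_{m=0}^rc_mz^m|^2$ on the unit circle, with real $c_m$. A real polynomial is determined by its real part on the circle, so
\begin{align}\label{eq:A}
A(z)=\sum_{m,n=0}^rc_mc_nz^{|m-n|},\qquad\sum_mc_m^2=A(0)=1.
\end{align}
For $0\le q\le r+1$, let $y_q=\sum_{m<q}c_m-\sum_{m\ge q}c_m$. The terms $c_m$ and $c_n$ carry opposite signs in exactly $|m-n|$ of the sums $y_1,\dots,y_r$. Hence
\begin{align}\label{eq:alpha}
\alpha=\sum_{m,n}(r-2|m-n|)c_mc_n=\sum_{q=1}^ry_q^2.
\end{align}
Also, $y_{q+1}-y_q=2c_q$ and $y_{r+1}=-y_0$.

We now use a discrete Wirtinger inequality of the kind studied in~\cite{FTT}. The map $(y_0,\dots,y_r)\mapsto(y_1,\dots,y_r,-y_0)$ is orthogonal. Its eigenvalues satisfy $\lambda^{r+1}=-1$, so $|\lambda-1|^2\ge2-2\cos\vartheta=2/\mu_r$. Therefore
\[
4=\sum_{q=0}^r(y_{q+1}-y_q)^2\ge\frac2{\mu_r}\sum_{q=0}^ry_q^2\ge\frac{2\alpha}{\mu_r}.
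\]
So $\alpha\le2\mu_r$, and~\eqref{eq:key} proves (a).

\noindent(b) Define
\begin{align}\label{eq:Pr}
\begin{aligned}
c_m&=\sqrt{\tfrac2{r+1}}\,\cos\big((m+\tfrac12)\vartheta\big),\qquad0\le m\le r,\\
P_r(z)&=\sum_{m,n=0}^rc_mc_nz^{|m-n|}.
\end{aligned}
\end{align}
Then $P_r(0)=\sum_mc_m^2=1$ and $P_r(1)=(\sum_mc_m)^2=0$. On the unit circle, $\re P_r=|\sum_mc_mz^m|^2$ and $|P_r|\le(\sum_m|c_m|)^2\le r+1$. For these $c_m$,
\[
y_q=\sqrt{\tfrac2{r+1}}\ \frac{\sin q\vartheta}{\sin(\vartheta/2)}.
\]
Identity~\eqref{eq:alpha}, with $P_r$ in place of $A$, gives $-2P_r'(1)=1/\sin^2(\vartheta/2)=2\mu_r$. Apply Lemma~\ref{lem:design} with $P=P_r$ and $\epsilon=\ell=0$. Since $c_r^2=\frac2{r+1}\cos^2(\vartheta/2)\ge\frac1{r+1}$, we obtain $M^2\le r(r+1)^2$.
\end{IEEEproof}

\begin{remark}
The bound $2\tau_0/(r+1)$ of~\cite{DKP} exceeds this limit by a factor asymptotic to $4r/\pi^2$. Headways below $\tau_0/r$ have a price, however. If all $k_{aq}\ge0$, then $\kappa=K(1)\le1$ by Lemma~\ref{lem:key}. If~\eqref{eq:sum} holds for all $\tau\in(0,\tau_0]$, then letting $\tau\to0$ and $\omega\to\infty$ also gives $\kappa\le1$. By~\eqref{eq:bern}, every design on $\cU(0)$ with $h_w<\tau_0/r$ must therefore use a negative gain and violate~\eqref{eq:sum}.
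\end{remark}

\begin{remark}
In~\cite{DKP}, string stability is defined by a spectral radius condition, which amounts to $\chi(j\omega,z)\ne0$ for $|z|<1$. If $\cD$ is Hurwitz, the argument principle applied to $\chi(s,tz)$, $0\le t\le1$, extends this to $\re s\ge0$. Hence Theorem~\ref{th:ideal} holds under that definition too, provided $\Lambda\ne0$, that is, provided $h_w$ actually appears in~\eqref{eq:law}.
\end{remark}

\subsection{CACC+ with a Lower Bound on the Lag}
For $r\ge3$, Theorems~\ref{th:plus} and~\ref{th:ideal} show that $h_{\min}(\cU(\ell_0))$ jumps at $\ell_0=0$. The proof of Theorem~\ref{th:plus}(a) used arbitrarily small lags. When these are excluded, the bound $\kappa\le1$ takes the following form.

\begin{lemma}\label{lem:kappa}
There is an absolute constant $C$ such that string stability at $(\tau,\ell)$, with $\ell>0$, implies $\kappa\le C(1+\tau/\ell)$.
\end{lemma}
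\begin{IEEEproof}
Rescaling time, we may assume that $\ell=1$. Fix $|z|<1$, and write
\[
f(s):=\chi(s,z)=U(s)-e^{-s}V(s).
\]
Here $U=\tau s^3+s^2+\cdots$ and $V=K(z)s^2+\cdots$ are complex polynomials, and the omitted terms have degree at most one. By Lemma~\ref{lem:zero}, $f$ has no zero in $\re s\ge0$.

We start with a reflection argument from Hermite--Biehler theory~\cite{Levin}. For $\sigma\ge0$, the function
\[
e^{\sigma-s}\,\overline{f(2\sigma-\bar s)}\big/f(s)
\]
is analytic in $\re s\ge\sigma$ and has modulus $1$ on $\re s=\sigma$. It is bounded in this half-plane, because its numerator is $O(|s|^3)$ and $f(s)\sim\tau s^3$. So its modulus is at most $1$. Taking $s=L+j\omega$ and $\sigma=(L+x)/2$ gives
\begin{align}\label{eq:mono}
|f(x+j\omega)|\le e^{L/2}|f(L+j\omega)|,\qquad0\le x\le L.
\end{align}

Let $\nu=\nu(\omega)>0$ be the largest modulus of a coefficient of $U(x+j\omega)$ and $V(x+j\omega)$, viewed as polynomials in $x$. The functions $1,x,x^2,x^3,e^{-x},xe^{-x},x^2e^{-x}$ are linearly independent on $[0,1]$. Hence $\max_{0\le x\le1}|f(x+j\omega)|\ge2b\nu$ for an absolute constant $b>0$. For $L\ge1$ we also have $|V(L+j\omega)|\le3L^2\nu$. By~\eqref{eq:mono},
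\[
2b\nu\le e^{L/2}|U(L+j\omega)|+3L^2e^{-L/2}\nu.
\]
Fix $L_0\ge1$ such that $3L^2e^{-L/2}\le b$ for all $L\ge L_0$. For these $L$,
\[
|U(L+j\omega)|\ge be^{-L/2}\nu,\qquad|V(L+j\omega)|\le be^{L/2}\nu.
\]
So $U$ has no zero in $\re s\ge L_0$. Since $V/U$ vanishes at infinity, the maximum principle gives $|V/U|\le e^{L_0}$ there.

For complex $w$ with $|w|<e^{-L_0}$, the three zeros of $U-wV$ therefore have real parts below $L_0$. Their sum is $(wK(z)-1)/\tau$. Taking the supremum of its real part over $w$ gives $|K(z)|\le e^{L_0}(1+3L_0\tau)$.
\end{IEEEproof}

\begin{theorem}\label{th:mixed}
There are absolute constants $C_1,C_2>0$ such that the following holds. Let $r\ge2$, $0<\tau_1\le\tau_0$, $\ell_0\ge0$, and
\[
\cU=[\tau_1,\tau_0]\times[0,\ell_0],\qquad\xi=\frac1r+\frac{\ell_0}{\ell_0+\tau_1}.
\]
Then
\[
C_1\,\frac{\tau_0}{r}\,\xi\le h_{\min}(\cU)\le C_2\,\frac{\tau_0}{r}\,\xi.
\]
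\end{theorem}
\begin{IEEEproof}
\emph{Lower bound.} Theorem~\ref{th:ideal}(a) gives $h_w\ge2\tau_0/(r+1)^2$. If $\ell_0>0$, Lemma~\ref{lem:kappa} at $(\tau_1,\ell_0)$ and~\eqref{eq:bern} give
\[
h_w\ge\frac{2\tau_0}{(1+C)r}\cdot\frac{\ell_0}{\ell_0+\tau_1}.
\]
The average of these two bounds has the required form.

\emph{Upper bound.} Let $\beta_0=\ell_0/\tau_1$. If $r<4$ or $\beta_0>1/10$, then $\xi\ge1/11$, and Theorem~\ref{th:plus}(b) gives $h_{\min}(\cU)\le\tau_0/r\le11\xi\tau_0/r$. Otherwise, with the convention $1/0=\infty$, put
\[
n=\Big\lfloor\min\Big\{\frac r4,\frac1{10\beta_0}\Big\}\Big\rfloor\ge1,\qquad m=\Big\lfloor\frac r{2n}\Big\rfloor\ge2.
\]
Let $P_n$ be the polynomial~\eqref{eq:Pr} with $n$ in place of $r$, and set
\[
R(z)=\frac{P_n(z^m)}{n+1},\qquad P=\frac{(n+1)^2}{n}\,(R-R^2).
\]
Then $P$ has degree at most $r$, $P(0)=1$ and $P(1)=0$. It has no linear term, since $m\ge2$.

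On the unit circle, $R$ takes values in the half disk $\{|\zeta|\le1,\ \re\zeta\ge0\}$. There $|1-\zeta+\zeta^2|\le1$ by the maximum principle: the modulus is $|2\cos\phi-1|$ at $\zeta=e^{j\phi}$, and $(1-t^2+t^4)^{1/2}$ at $\zeta=jt$. Equivalently, $2\re(R-R^2)\ge|R-R^2|^2$. As $(n+1)^2/n\le4n$, it follows that $\re P\ge|P|^2/(8n)$. By the Fej\'er--Riesz theorem, \eqref{eq:pass} holds with $\epsilon=1/(9n)$ and a nonzero $c$.

On $\cU$ we have $\beta\le1/(10n)$, so $\beta+\beta^2/2\le\epsilon$. Lemma~\ref{lem:design} gives $h_{\min}(\cU)\le\tau_0/\mu$, where
\[
\mu=-P'(1)=\frac{n+1}{n}\,m\mu_n\ge\frac{2r(n+1)}{3\pi^2}.
\]
Here we used $m\ge r/(3n)$ and $\mu_n\ge2(n+1)^2/\pi^2$. Finally, $1/(n+1)\le\max\{4/r,10\beta_0\}\le11\xi$, so $C_2=33\pi^2/2$ suffices.
\end{IEEEproof}

\begin{remark}
If $\ell_0\le\tau_0$, both designs in this proof can be taken with $h_{ss}\le2h_w$, so the upper estimate also holds for the steady-state headway. The constants are crude, and the second design does not use the immediate predecessor. The theorem identifies the scaling and is not meant as a tuning rule.
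\end{remark}

\section{Numerical Examples}\label{sec:num}
The values in this section come from evaluating the formulas above; no time-domain simulations are reported.

\subsection{CACC with Communication Delay}
For the data of~\cite{MPD}, namely $\tau_0=0.5$~s, $\ell_0=0.1$~s and $k_a=0.5$, we have $h^*=0.7333$~s. By Theorem~\ref{th:cacc}(a), no positive $k_v$ and $k_p$ improve on this value over $\cU(\ell_0)$.

For a fast actuator and a slow link, take $\tau_0=0.1$~s, $\ell_0=1$~s and $k_a=0.2$. Condition~\eqref{eq:old1} asks for $h_w>0.5$~s, whereas $h^*=0.25$~s. At $h_w=0.3$~s, \eqref{eq:high} is met by $k_v=4.4$ and $k_p=41$, and these gains work for every constant delay.

\subsection{CACC+ with and without Communication Delay}
Let $r=3$, $\tau_0=0.5$~s and $\ell_0=0.1$~s, with total acceleration gain $0.6$, as in~\cite{MPD}. Condition~\eqref{eq:old2} asks for $h_w>0.35$~s, which corresponds to $h_{ss}>0.383$~s. Theorem~\ref{th:plus} lowers the threshold for $h_w$ to $0.208$~s.

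For a concrete design, take $h_w=0.25$~s and use~\eqref{eq:far} with $\varepsilon=0.002$ and $(k_a,k_v,k_p)=(0.6,0.6,0.05)$. Then $\kappa=0.5994$ and $\gamma=0.636825$, all four inequalities in~\eqref{eq:four} hold, and $h_{ss}=0.283$~s.

Without delay, \eqref{eq:Pr} gives the weights $(w_1,w_2,w_3)\approx(-0.561,0.707,0.854)$. Their center is $\mu_3=2+\sqrt2$ vehicles ahead, and $h_{\min}=0.146$~s. Table~\ref{tab} compares the limits for several values of $r$.

\begin{table}[!htb]
\caption{Infimum of $h_w/\tau_0$ for lags in $(0,\tau_0]$}\label{tab}
\centering
\begin{tabular}{lcccc}
\hline
 & $r=2$ & $r=3$ & $r=5$ & $r=10$\\
\hline
Bound~\eqref{eq:old2}, $\ell=0.2\tau_0$ & 0.800 & 0.600 & 0.400 & 0.218\\
Theorem~\ref{th:plus}, any $\ell_0>0$ & 0.500 & 0.333 & 0.200 & 0.100\\
\hline
Bound of~\cite{DKP}, $\ell=0$ & 0.667 & 0.500 & 0.333 & 0.182\\
Theorem~\ref{th:ideal}, $\ell_0=0$ & 0.500 & 0.293 & 0.134 & 0.041\\
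\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}
For homogeneous platoons under the static law~\eqref{eq:law}, with the lag in $(0,\tau_0]$ and the delay in $[0,\ell_0]$, we found the exact limits on the commanded headway for $L_2$ string stability of CACC and CACC+. With $r\ge2$ predecessors, the limit is $\tau_0/r$ if any positive delay must be tolerated, and it is of order $\tau_0/r^2$ otherwise. With a positive lower bound on the lag, the ratio of delay to lag governs the transition between these rates. Three questions remain open: (i) the exact limit for a single known delay (see Remark~\ref{rem:known}); (ii) the exact steady-state headway when~\eqref{eq:sum} is relaxed to~\eqref{eq:M}; and (iii) the sharp constants in Theorem~\ref{th:mixed}.

\end{document}
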